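# Constant-factor approximation algorithms for the ordered facility location problem with penalties and polynomially bounded non-monotone weights

Claude

*Autonomous unpublished manuscript*

**Abstract** The robust facility location problem with penalties ignores the $q$ largest client costs. We study the problem in which the $\ell$th smallest client cost is multiplied by an arbitrary weight $\lambda_\ell\ge 0$, so that, for example, any set of ranks may be ignored. We give a randomized constant-factor approximation algorithm for metric instances. It runs in polynomial time if either the positive weights, or the positive finite distances and penalties, lie within a polynomial factor of each other. For fixed $\epsilon\in(0,1]$, an augmentation step improves the factor on the service cost to $3+\epsilon$, with a factor $O(\log(2/\epsilon))$ on the opening cost. Under standard complexity assumptions, the 3 cannot be lowered with any constant opening factor, an opening budget cannot be kept exactly, and the restriction on the numbers cannot be dropped.

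## 1 Introduction

In the metric uncapacitated facility location problem (UFLP), one opens facilities so as to minimize the opening cost plus the distances from the clients to their nearest open facilities. Its approximation threshold is $1.463\ldots$ [15,16,25].

A few remote clients can dominate this objective. Charikar et al. [12] proposed two remedies: discard $q$ outliers, or let each client pay a penalty instead of being connected. Their ratio of 3 for outliers was improved to 2 by Jain et al. [20] and to 1.52 by Luo [22]. Wang, Xu and Wu [27] joined the two models in the robust facility location problem with penalties (RFLPWP), for which they report ratios of 3 and 2.

The RFLPWP caps each client's cost at its penalty, sorts the costs, and applies the weights $(1,\dots,1,0,\dots,0)$. Allowing arbitrary nonnegative weights gives the ordered median objective, the standard unifying objective of location theory [24]. We call the resulting problem the *ordered facility location problem with penalties* (OFLPWP).

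Approximation algorithms for ordered objectives have relied on larger costs receiving larger weights. For this case of $k$-median, Aouad and Segev [3] obtained a logarithmic ratio. Byrka et al. [6] and Chakrabarty and Swamy [10] obtained constants, later improved to $5+\epsilon$ [11]. Deng and Zhang [13] allowed one final block of zero weights and obtained the ratio 127. To our knowledge, no polynomial-time constant-factor algorithm was known for facility location with arbitrary weights, even weights in $\{0,1\}$.

In this paper, we remove every assumption on the shape of the weights. Let $W_\lambda$ be the ratio of the largest to the smallest positive weight. Let $W_c$ be the same ratio for the positive finite connection costs and penalties (or 1 if there are none), and put $W=\min\{W_\lambda,W_c\}$. We give a randomized constant-factor algorithm whose running time is polynomial in the input length and $W$ (Theorem 1). For $0$–$1$ weights it is therefore polynomial on every metric. We then reduce the factor on the service cost to $3+\epsilon$, keeping a constant factor on the opening cost (Theorem 2). The remaining constants are large, and we do not improve the ratios for the special weights above.

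The difficulty is that the objective splits into $t=O(\log(nW))$ distance scales, where $n$ is the number of clients. Each scale requires a number of clients to be covered, and missing one client can be very costly. For the related problem with $t$ classes of outliers, Inamdar and Varadarajan [19] lose a factor $O(\log t)$, and Bajpai et al. [5] obtain a constant when $t$ is fixed. Our main lemma (Lemma 10) loses only an absolute constant and meets the $s$th requirement with any prescribed probability $1-2^{-L_s}$. Reliability is paid for in running time alone, by a factor $2^{O(\sum_s L_s^2)}$. Since a scale can stand in for the next few, we can choose the $L_s$ so that this factor is polynomial.

The paper proceeds as follows. Section 2 contains the model and the tools. Section 3 gives the constant-factor algorithm, and Sect. 4 the improved algorithm. Section 5 proves the lower bounds, and Sect. 6 lists open questions.

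## 2 Preliminaries

We are given a set $\mathcal F$ of $m$ facilities, a set $\mathcal C$ of $n$ clients, and a metric $c$ on $\mathcal F\cup\mathcal C$, in which points may coincide. We are also given opening costs $f_i\ge0$, penalties $p_j\in[0,\infty]$, and weights $\lambda_1,\dots,\lambda_n\ge0$, not all zero. For $S\subseteq\mathcal F$, client $j$ pays $d_j(S)=\min\{p_j,\min_{i\in S}c_{ij}\}$. Sort these payments as $d_{(1)}(S)\le\dots\le d_{(n)}(S)$. With the convention $0\cdot\infty=0$, the OFLPWP is

$$\min_{S\subseteq \mathcal F}\ f(S)+g(S),\qquad f(S)=\sum_{i\in S}f_i,\qquad g(S)=\sum_{\ell=1}^n\lambda_\ell\, d_{(\ell)}(S).$$

We call $g(S)$ the *service cost*. For any vector $z$ and index set $X$, we write $z(X)$ for the sum of $z$ over $X$.

Let $n_S(r)=|\{j:d_j(S)\le r\}|$ and $\Lambda(h)=\sum_{\ell>h}\lambda_\ell$. Since $d_{(\ell)}(S)>r$ exactly when $\ell>n_S(r)$,

$$g(S)=\int_0^\infty\Lambda(n_S(r))\,dr. \tag{1}$$

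Let $\ell^*$ be the largest rank of positive weight, and let $R(S)=d_{(\ell^*)}(S)$. The integrand in (1) vanishes for $r\ge R(S)$.

Until the end of Sect. 4, we are given budgets $B$ and $G$, and $S^*$ is an unknown set with $f(S^*)\le B$ and $g(S^*)\le G$. If $B=0$, we open all free facilities. Otherwise we discard the facilities with $f_i>B$, and we may assume that at least two remain. When an algorithm tries several guesses, we stop any run that exceeds the time bound proved for the correct guess.

### 2.1 Quotas

A *quota* $s$ consists of a radius $r_s$, a client set $\mathcal C_s$ and an integer demand $0\le b_s\le|\mathcal C_s|$. A set $S$ *meets it with dilation* $\rho\ge1$ if at least $b_s$ clients of $\mathcal C_s$ lie within distance $\rho r_s$ of $S$.

The quota *for target $h_s$ at radius $r_s$* has $\mathcal C_s=\{j:p_j>r_s\}$ and $b_s=\max\{0,h_s-|\mathcal C\setminus\mathcal C_s|\}$. If $h_s\le n_{S^*}(r_s)$, then $S^*$ meets it with dilation 1. If $S$ meets it with dilation $\rho$, then $n_S(\rho r_s)\ge h_s$.

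We find targets by an enumeration in the style of [3,6].

**Lemma 1** *Let $G,r_0>0$, $0<\epsilon\le1$ and $r_s=(1+\epsilon)^sr_0$. We can list $2^{O(t/\epsilon)}$ vectors $(h_1,\dots,h_t)$, one of which satisfies $h_s\le n_{S^*}(r_s)$ for all $s$, $\Lambda(h_s)=0$ whenever $r_s\ge R(S^*)$, and*

$$\sum_{s=1}^t r_s\Lambda(h_s)\le(1+\epsilon)^2G/\epsilon .$$

*Proof* For each vector of nonnegative integers $k_s$ with $\sum_sk_s\le t/\epsilon+t$, let $h_s$ be the least integer $h\ge0$ with $t\,r_s\Lambda(h)\le k_s(1+\epsilon)G$. The displayed inequality then holds.

Splitting (1) over the intervals $[r_{s-1},r_s]$ gives $\sum_sr_s\Lambda(n_{S^*}(r_s))\le(1+\epsilon)G/\epsilon$. Hence the choice $k_s=\lceil t\,r_s\Lambda(n_{S^*}(r_s))/((1+\epsilon)G)\rceil$ is among those tried, and it has the other two properties. □

The parameter $W$ bounds the number of scales that matter.

**Lemma 2** *Let $0<R(S)<\infty$. If $W=W_\lambda$, then $\Lambda(0)R(S)/(nW)\le g(S)$. If $W=W_c$, then $n_{S'}$ is constant on $[0,R(S)/W)$ for every $S'$. In either case, for $0<\eta\le1$, the interval $[0,\eta R(S)/(nW)]$ contributes at most $\eta\, g(S)$ to (1).*

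*Proof* In the first case, $\Lambda(0)\le nW\lambda_{\ell^*}$ and $\lambda_{\ell^*}R(S)\le g(S)$. In the second, no connection cost or penalty lies in $(0,R(S)/W)$. The last assertion follows from either statement. □

### 2.2 Groups

A *group* $v$ is a set of clients together with a radius $r_v$. Its weight $w_v$ is its number of clients. Its neighborhood $N(v)$ consists of the facilities within $r_v$ of some client of $v$, and $\phi_v=\min_{i\in N(v)}f_i$. Groups with empty neighborhoods are ignored. A set $S$ *hits* $v$ if $S\cap N(v)\neq\emptyset$.

The next result is the one-color case of Lemma 9 of Anegg, Vargas Koch and Zenklusen [2], which builds on the greedy procedure of [12].

**Lemma 3** ([2]) *Given $\mathcal C'\subseteq\mathcal C$ and $r\ge0$, one can partition $\mathcal C'$ in polynomial time into groups with $r_v=r$ and diameter at most $10r$, such that the following holds. For every $S\subseteq\mathcal F$ there are a family $\mathcal M$ of these groups and an injection $\mu:\mathcal M\to S$ with $\mu(v)\in N(v)$, where $w(\mathcal M)$ is at least the number of clients of $\mathcal C'$ within $r$ of $S$.*

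We also use the filtering procedure of [17,26]. Given a family $V$ of groups, scan it by nondecreasing radius, and keep a group if its neighborhood is disjoint from those kept so far. Let $\mathrm{Pack}(V)$ consist of one cheapest facility from each kept neighborhood.

**Lemma 4** *Suppose each $N(v)$, $v\in V$, has diameter at most $\delta r_v$. Then each $N(v)$ has a facility within $\delta r_v$ of $\mathrm{Pack}(V)$. If $z\ge0$ and $z(N(v))\ge\theta>0$ for all $v\in V$, then $f(\mathrm{Pack}(V))\le f\cdot z/\theta$.*

*Proof* Each $N(v)$ intersects the neighborhood of a kept group of no larger radius. The kept neighborhoods are disjoint, and $\theta\phi_v\le\sum_{i\in N(v)}f_iz_i$. □

**Lemma 5** *Let $V_0\subseteq V$ be families of groups, and let $D,\gamma,\tau>0$ and $z\ge0$. Suppose that every $U$ with $V_0\subseteq U\subseteq V$ and $w(U)<D$ satisfies*

$$\sum_{i\in\mathcal F}z_i\,\mathrm{gain}(i,U)\ge D/2,\quad\text{where }\ \mathrm{gain}(i,U)=\min\big\{\gamma,\ w(\{v\in V\setminus U:i\in N(v)\})\big\}. \tag{2}$$

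*Open each $i$ independently with probability $\min\{1,\tau z_i\}$. Then the groups of $V$ that are hit or lie in $V_0$ have weight at least $D$, except with probability at most $\exp((1-\tau/4)D/\gamma)$.*

*Proof* It suffices to treat the smaller probabilities $1-\exp(-\tau z_i)$. Give facility $i$ a Poisson clock of rate $z_i$, and open it if the clock rings by time $\tau$. Let $U$ be $V_0$ together with the groups hit so far. At each ring of $i$, add $\mathrm{gain}(i,U)$ to a counter $J$, initially zero, and then update $U$. Thus $J\le w(U)$.

Put $\Psi=\exp(-J/\gamma)$ while $w(U)<D$, and $\Psi=0$ afterwards. A ring of $i$ multiplies $\Psi$ by at most $1-\mathrm{gain}(i,U)/(2\gamma)$. By (2), the time derivative of $\mathbb E\Psi$ is at most $-\frac{D}{4\gamma}\mathbb E\Psi$. So $\mathbb E\Psi\le\exp(-\tau D/(4\gamma))$ at time $\tau$. Failure implies $\Psi\ge\exp(-D/\gamma)$, and Markov's inequality finishes the proof. □

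### 2.3 Self-consistent distributions

We will need a random "plan" that is built from a vector $y$ and whose expected use of each facility is bounded in terms of the same $y$. The following lemma provides one. It combines the round-or-cut principle [7,9] with metarounding [8], and its proof uses standard multiplicative updates [4,21].

Let $E$ be a set of at least two elements with sizes $a_e\in[1/m,A]$, and let $Z\subseteq E$ be an unknown set with $a(Z)\le A$. Call $y>0$ *admissible* if $a\cdot y\le2A$. Suppose each admissible $y$ defines a class of *$y$-plans*, each with a *usage vector* $u\in[0,2]^E$. An *oracle* receives an admissible $y$ and prices $\psi\ge0$. It returns a $y$-plan with $\psi\cdot u\le13$ or fails, and it may fail only if $\psi(Z)>4$.

**Lemma 6** *With a number of oracle calls polynomial in $|E|$, $m$ and $A$, we can find an admissible $y$ and a list of $y$-plans whose average usage is at most $25y$.*

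*Proof* Let $k=|E|$. We keep a probability vector $\pi$ on $E$, initially uniform. A phase fixes $y_e=A(\pi_e+1/k)/a_e$, which is admissible and at least $1/k$. It sets $\omega_e=1$ and runs for up to $J=\lceil k\ln k\rceil$ rounds.

In each round, call the oracle with $\psi_e$ equal to $\omega_e/(y_e\,\omega(E))$ rounded down to a multiple of $1/k$. Thus $\psi\cdot y\le1$ and $\psi_e\le k$. The rounding keeps all numbers of polynomial length.

If the oracle returns usage $u$, multiply $\omega_e$ by $1+u_e/(2ky_e)\in[1,2]$. The rounding changed $\psi\cdot u$ by at most 2, so $\omega(E)$ grows by a factor of at most $1+15/(2k)$. If all $J$ rounds succeed, their average usage $\bar u$ satisfies

$$2^{J\bar u_e/(2ky_e)}\le\omega_e\le k\exp(15J/(2k)).$$

Hence $\bar u_e\le17y_e/\ln2<25y_e$, and we stop.

If the oracle fails, let $\theta=1/(mk)$. Multiply $\pi_e$ by $1+\theta\psi_e/a_e\in[1,2]$, normalize, and start a new phase. The normalizing sum is at most $1+\theta/A$. Therefore $\sum_{e\in Z}a_e\ln\pi_e$ rises by at least $\theta\psi(Z)/2-\theta\ge\theta$. This quantity starts at no less than $-A\ln k$ and is never positive, so at most $Amk\ln k$ phases fail. □

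## 3 A constant-factor approximation algorithm

We first give an algorithm for quotas, and then call it twice to solve the OFLPWP.

The quota algorithm opens the union of nine independent plans, none of which need meet any quota alone. It divides the groups into three kinds. *Cheap* groups are handled by linear programming. Expensive groups that plans use often, called *popular*, are few enough to be handled by enumeration. A plan covers only a quarter of its need among the remaining *rare* groups, but independent plans seldom use the same ones, so their contributions add up.

### 3.1 The algorithm

**Algorithm 1** *(The quota algorithm)*

The input consists of quotas $s=1,\dots,t$, all met by $S^*$ with dilation 1, and integers $L_s\ge1$.

**Step 0. Forming groups.** Set $Q_s=4(L_s+15)$ and $T=\sum_sQ_s^2$. Scale the opening costs so that $B=T$. Let $V_s$ be the groups that Lemma 3 gives for $\mathcal C_s$ and $r_s$. Groups of different quotas are regarded as distinct.

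Call $v\in V_s$ *cheap* if $\phi_v<Q_s$, and *expensive* otherwise. A facility set *reaches* $v$ if it has a member within $24r_v$ of a member of $N(v)$.

Let $E$ consist of the facilities, with sizes $f_i+1/m$, and the pairs $(s,\beta)$, $\beta\in\{0,\dots,b_s\}$, with size 1. Let $A=2T$.

**Step 1. Defining the $y$-plans, for admissible $y$.**

*Step 1.1.* An expensive group is *popular* if $y(N(v))\ge2^{-\lfloor\phi_v\rfloor}$, and *rare* otherwise. For each integer $\kappa\ge0$, let $P_\kappa$ be the popular groups, over all quotas, with $2^\kappa\le\phi_v<2^{\kappa+1}$. Let $\mathcal L=\bigcup_\kappa\mathrm{Pack}(P_\kappa)$.

*Step 1.2.* For each $s$, give $\beta\in\{0,\dots,b_s\}$ the mass $y_{(s,\beta)}$. Cut this range from left to right into maximal intervals of mass at most $2^{-Q_s}$. A point of larger mass forms an interval by itself.

*Step 1.3.* A $y$-plan consists of sets $X\subseteq\mathcal L$ and $Y\subseteq\mathcal F$ and a vector $z\in[0,1]^{\mathcal F}$. For each $s$, it also has one interval $[\alpha_s,\alpha'_s]$ from Step 1.2, a point $\beta_s$ in that interval, and numbers $x_{iv}\ge0$ for $v\in V_s$, $i\in N(v)$. Write $x_v=\sum_ix_{iv}$ and

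$$D_s=\max\{0,\ b_s-\alpha'_s-w(\text{popular groups of }V_s\text{ reached by }X)\}.$$

We require $f(X)\le4T$, $f(Y)\le5T$ and $f\cdot z\le T$, and for each $s$:

- (P1) $\sum_{v\in V_s}x_{iv}\le z_i$ for all $i$, and $x_v\le1$ for all $v\in V_s$.
- (P2) The sum of $w_vx_v$ over the cheap $v\in V_s$ is at least $\alpha_s$.
- (P3) Either (a) $Y$ hits rare groups of $V_s$ of total weight at least $D_s/4$, or (b) the sum of $w_vx_v$ over the rare $v\in V_s$ with $w_v\le D_s/Q_s$ is at least $D_s/2$.

The usage vector is $u_i=z_i+\mathbf 1[i\in Y]$ and $u_{(s,\beta)}=\mathbf 1[\beta=\beta_s]$.

**Step 2. Computing a distribution.** Apply Lemma 6, with the oracle of Lemma 8 below, to obtain $y$ and a list of $y$-plans.

**Step 3. Opening facilities.** Draw nine plans independently and uniformly from the list, and execute them independently. To execute a plan, open:

1. the sets $X$ and $Y$;
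2. a random set $Y'$ containing each $i$ independently with probability $\min\{1,8z_i\}$;
3. Pack of the cheap groups, over all quotas, with $x_v\ge1/2$;
4. for each $s$, a cheapest facility in $N(v)$ for each of the $Q_s$ heaviest cheap groups $v\in V_s$ with $x_v<1/2$ (or all of them, if there are fewer).

**Example of Algorithm 1** The interval specifies roughly how a demand is divided between cheap and expensive groups. Suppose $b_s=100$, and two plans use the intervals $[20,40]$ and $[50,70]$, both with $D_s=0$. The first provides for 20 clients in cheap groups and 60 in expensive groups. The second provides for 50 and 30. Neither suffices, but their union provides for $50+60$ clients.

Let $\sigma(s)$ denote the largest power of two that divides $s$.

**Algorithm 2** *(The algorithm for the OFLPWP)*

**Step 0.** Guess $R=R(S^*)$ among the connection costs and finite penalties. If $R=0$, run Algorithm 1 with $L_1=2$ on the single quota for target $\ell^*$ at radius 0, and go to Step 4.

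**Step 1.** Set $r_0=R/(100nW)$, $r_s=2^sr_0$ and $t=\lceil\log_2(100nW)\rceil$. Guess the targets $h_s$ of Lemma 1 with $\epsilon=1$, and form their quotas.

**Step 2.** Run Algorithm 1 with $L_s=1+2\log_2\sigma(s)$.

**Step 3.** Let $I$ be the set of quotas not yet met with dilation 35. If $I\ne\emptyset$ and $\sum_{s\in I}\sigma(s)^2\le8t$, run Algorithm 1 on these quotas with $L_s=4\sigma(s)$, and add the facilities it opens.

**Step 4.** Among the sets $S$ obtained for all guesses, return one with $f(S)\le3000B$ and $g(S)\le3000G$, if there is one.

### 3.2 Analysis

Lemmas 7–10 concern Algorithm 1. Each $N(v)$ has diameter at most $12r_v$, and each client of $v$ is within $11r_v$ of all of $N(v)$. So a set that reaches $v$ is within $35r_v$ of every client of $v$.

Let $\mathcal M_s\subseteq V_s$ be the family that Lemma 3 matches into $S^*$, so that $w(\mathcal M_s)\ge b_s$. Let $\beta^*_s$ be the smaller of $b_s$ and the weight of the cheap groups in $\mathcal M_s$. We use Lemma 6 with

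$$Z=S^*\cup\{(s,\beta_s^*):1\le s\le t\}.$$

This set does not depend on $y$, and $a(Z)\le T+1+t\le A$.

**Lemma 7** *For admissible $y$, there are $2^{O(T)}$ choices of the intervals and of a set $X\subseteq\mathcal L$ with $f(X)\le4T$. One such $X$ reaches every popular group hit by $S^*$.*

*Proof* Let $y_s=\sum_\beta y_{(s,\beta)}$, so $\sum_sy_s\le4T$. Two consecutive intervals have total mass above $2^{-Q_s}$. Hence quota $s$ has at most $2^{Q_s+1}y_s+1\le2^{Q_s+1}\exp(y_s)$ intervals. The product of these bounds is $2^{O(T)}$.

If $i\in\mathrm{Pack}(P_\kappa)$ was chosen for the kept group $v$, then $4^{-f_i}=4^{-\phi_v}\le2^{-2^\kappa}y(N(v))$. For fixed $\kappa$, the kept neighborhoods are disjoint and contain only facilities of cost at least 1, so their total $y$-value is at most $4T$. Since $\sum_\kappa2^{-2^\kappa}<1$, we get $\sum_{i\in\mathcal L}4^{-f_i}\le4T$. The number of sets $X$ is therefore at most

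$$4^{4T}\sum_{X\subseteq\mathcal L}4^{-f(X)}=4^{4T}\prod_{i\in\mathcal L}(1+4^{-f_i})\le4^{4T}\exp(4T).$$

For the last assertion, consider $i\in S^*$ and $\kappa$ such that $i$ hits a group of $P_\kappa$. Then $2^\kappa\le f_i$. Let $v$ be such a group of smallest radius. By Lemma 4, $\mathrm{Pack}(P_\kappa)$ has a facility within $24r_v$ of $i$. It costs less than $2^{\kappa+1}$ and reaches every group of $P_\kappa$ hit by $i$. Put it in $X$. Summing over $\kappa$, facility $i$ accounts for a cost of at most $4f_i$. □

**Lemma 8** *The oracle can be implemented in $2^{O(T)}$ times polynomial time.*

*Proof* We enumerate the choices in Lemma 7. The sets $X$ are closed under taking subsets, so backtracking lists them with polynomial overhead. For each $s$, we let $\beta_s$ be a point of least price in the chosen interval, and we guess which alternative of (P3) is to hold. We then solve two separate problems.

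First, we use linear programming to find $(z,x)$ satisfying (P1), (P2), the chosen conditions (P3b), $f\cdot z\le T$ and $\psi\cdot z\le4$.

Second, we find $Y$ by color coding [1]. For each quota assigned to (P3a), we guess integers $k_{s,1},\dots,k_{s,Q_s}\in\{0,\dots,Q_s\}$ with sum at least $Q_s/4$. We also color its rare groups with $Q_s$ colors, encoding each color in $\lceil\log_2Q_s\rceil$ bits. By Naor et al. [23], we can construct a family of bit strings, of size $2^{O(T)}$ times a polynomial, that realizes every pattern on every set of at most $T$ positions. We try all colorings in this family.

Say that facility $i$ *covers* $(s,\chi)$ if it hits a rare group of $V_s$ of color $\chi$ and weight at least $k_{s,\chi}D_s/Q_s$. There are at most $T$ pairs with $k_{s,\chi}>0$. Dynamic programming over their subsets finds a cover $Y$ of these pairs that minimizes $f(Y)/T+\psi(Y)$. Groups of different colors are distinct, so $Y$ satisfies (P3a).

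We return any valid plan found with $\psi\cdot u\le13$. It remains to show that one is found when $\psi(Z)\le4$.

Take $X$ as in Lemma 7, and take the intervals containing the points $\beta_s^*$. Then the cheap groups of $\mathcal M_s$ weigh at least $\alpha_s$, and its rare groups weigh at least $D_s$. Choose (P3b) if the rare groups of $\mathcal M_s$ with $w_v\le D_s/Q_s$ weigh at least $D_s/2$. The linear program is then satisfied by the indicator vectors of $S^*$ and of its matchings.

For each other quota, $D_s>0$, and we can select at most $Q_s$ rare groups of $\mathcal M_s$, each heavier than $D_s/Q_s$, of total weight at least $D_s/2$. Some coloring gives the selected groups distinct colors within every quota. Give the color of a selected group $v$ the number $\min\{Q_s,\lfloor Q_sw_v/D_s\rfloor\}$, and give the other colors zero. These numbers sum to at least $Q_s/4$, and $S^*$ is a cover.

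Hence $f(Y)/T+\psi(Y)\le5$. The plan is valid, and $\psi\cdot u\le4+5+4=13$. □

**Lemma 9** *Executing a plan has expected cost at most $20T$. For each $s$, except with probability at most $2\cdot2^{-Q_s/4}$, the execution reaches cheap groups of $V_s$ of weight at least $\alpha_s$, and $Y\cup Y'$ hits rare groups of $V_s$ of weight at least $D_s/4$.*

*Proof* The four items of Step 3 cost at most $9T$, $8T$ in expectation, $2T$ by Lemma 4, and $\sum_sQ_s^2=T$.

By (P1), if all groups in $V\setminus U\subseteq V_s$ have weight at most $\gamma$, then

$$\sum_iz_i\,\mathrm{gain}(i,U)\ge\sum_{v\in V\setminus U}w_vx_v. \tag{3}$$

Item 3 reaches the cheap groups of $V_s$ with $x_v\ge1/2$. Let $D$ be $\alpha_s$ minus their weight. Let $V$ be the other cheap groups of $V_s$, and let $V_0$ be those chosen in item 4. If $w(V_0)\ge D$, the cheap groups need nothing more.

Otherwise, each group of $V\setminus V_0$ has weight at most $\gamma=D/Q_s$. By (P1) and (P2), $\sum_{v\in V}w_vx_v\ge D$. For $U\supseteq V_0$ with $w(U)<D$, the right side of (3) is thus at least $D-w(U)/2\ge D/2$. Lemma 5 with $\tau=8$ bounds the failure probability by $\exp(-Q_s)$.

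For the rare groups, we may assume $D_s>0$ and (P3b). Let $V$ be the groups in that condition, and set $V_0=\emptyset$, $D=D_s/4$ and $\gamma=D_s/Q_s$. For $w(U)<D$, the right side of (3) is at least $D_s/2-D_s/4=D$. Lemma 5 bounds the failure probability by $\exp(-Q_s/4)$. □

**Lemma 10** *Algorithm 1 takes $2^{O(\sum_sL_s^2)}$ times polynomial time and has expected opening cost at most $180B$. It meets each quota $s$ with dilation 35 with probability at least $1-2^{-L_s}$.*

*Proof* The time and cost follow from Lemmas 6, 8 and 9. Fix $s$ and write $Q=Q_s$. Let $H_k$ be the family of rare groups of $V_s$ hit by $Y\cup Y'$ in the $k$th execution. We exclude three events.

(i) *Some execution fails in the sense of Lemma 9.* This has probability at most $18\cdot2^{-Q/4}$.

(ii) *Two plans choose the same interval for $s$, and it has more than one point.* Such an interval has mass at most $2^{-Q}$, so a random plan chooses it with probability at most $25\cdot2^{-Q}$. There are 36 pairs of plans, so the event has probability at most $900\cdot2^{-Q}$.

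(iii) *For some $k$, more than half the weight of $H_k$ lies in the other eight families.* Given a plan, facility $i$ lies in $Y\cup Y'$ with probability at most $8u_i$. So a rare group $v$ lies in a given family with probability at most $200\,y(N(v))\le200\cdot2^{-Q}$. Condition on $H_k$, and apply independence and Markov's inequality. The event has probability at most $9\cdot2\cdot8\cdot200\cdot2^{-Q}=28800\cdot2^{-Q}$.

These probabilities sum to at most $2^{15-Q/4}=2^{-L_s}$. Suppose that none of the events occurs.

Take a plan whose interval has the largest left endpoint, $\alpha$. Its execution reaches cheap groups of weight at least $\alpha$. Since (ii) does not occur, each of the other eight plans has $\alpha'_s\le\alpha$.

Let $P$ be the weight of the popular groups of $V_s$ reached by the whole output. Each of those eight plans has $D_s\ge b_s-\alpha-P$. Since (i) and (iii) do not occur, each of their families $H_k$ has weight at least $(b_s-\alpha-P)/8$ that lies in no other family.

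The output therefore reaches cheap, popular and rare groups of total weight at least $\alpha+P+(b_s-\alpha-P)=b_s$. These groups are disjoint subsets of $\mathcal C_s$, so the quota is met with dilation 35. □

We can now prove our first main result.

**Theorem 1** *Suppose some $S^*$ has $f(S^*)\le B$ and $g(S^*)\le G$. In time polynomial in the input length and $W$, Algorithm 2 returns, with probability at least $1/2$, a set $S$ with $f(S)\le3000B$ and $g(S)\le3000G$. Consequently the OFLPWP has a randomized constant-factor approximation algorithm with such a running time.*

*Proof* At most $t/2^k$ indices $s\le t$ have $\sigma(s)=2^k$. In Step 2, therefore, $\sum_sL_s^2\le t\sum_{k\ge0}(1+2k)^2/2^k=O(t)$. The test in Step 3 ensures the same bound there. Lemma 1 produces $2^{O(t)}$ guesses. Since $2^{O(t)}=(nW)^{O(1)}$, the running time is as claimed.

Consider the correct guesses. If $R=0$, Lemma 10 and Markov's inequality give $g(S)=0$ and $f(S)\le720B$ with probability at least $1/2$. Suppose $R>0$. By Lemma 1, $\sum_sr_s\Lambda(h_s)\le4G$ and $\Lambda(h_t)=0$.

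We have $\Pr[s\in I]\le\sigma(s)^{-2}$, so the sum tested in Step 3 exceeds $8t$ with probability at most $1/8$. We count this as a failure, and analyze the set $S$ that would be obtained without the test. By Lemma 10, $\mathbb Ef(S)\le360B$. Also, $S$ *misses* quota $s$, meaning that it does not meet it with dilation 35, with probability at most $2^{-4\sigma(s)}$.

Any $k\ge1$ consecutive indices include one with $\sigma(s)>k/2$. So they are all missed with probability at most $4^{-k}$. Define

$$\Gamma=35\sum_{s=1}^tr_s\Lambda(h_s)\sum_{k=0}^{t-s}2^k\,\mathbf 1[\text{quotas }s+1,\dots,s+k\text{ are all missed}].$$

Then $\mathbb E\Gamma\le35\cdot4G\cdot2=280G$.

Suppose quotas 1 and $t$ are met. We split the integral (1) into three parts.

- For $r\ge35r_t$, the integrand is at most $\Lambda(h_t)=0$.
- For $1\le s<t$, let $s-k$ be the last quota met among $1,\dots,s$. The interval $[35r_s,35r_{s+1})$ contributes at most $35\cdot2^kr_{s-k}\Lambda(h_{s-k})$. These contributions sum to at most $\Gamma$.
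- Since $35r_1<R/(nW)$, Lemma 2 applied to $S^*$ controls $[0,35r_1)$. This interval contributes at most $G$ if $W=W_\lambda$, and at most $35r_1\Lambda(h_1)\le140G$ if $W=W_c$.

Thus $g(S)\le140G+\Gamma$. Each of the following four events has probability at most $1/8$: the tested sum exceeds $8t$; quota 1 or $t$ is missed; $f(S)>2880B$; $\Gamma>2240G$. Outside these events, $S$ satisfies both bounds.

Finally, run the algorithm with $B=G$ equal to zero and to each power of two in the range of possible objective values, and keep the best result. There are polynomially many such choices, and one lies between the optimum and twice the optimum. □

## 4 Improved algorithm with service factor $3+\epsilon$

Once the solution of Theorem 1 is open, a missed quota can do only bounded harm. A constant reliability for each quota then suffices, and this can be achieved with dilation 3. The rounding below adapts the knapsack-cover approach of Inamdar and Varadarajan [19] (see also [7]).

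### 4.1 The improved algorithm

**Algorithm 3** *(The improved algorithm)*

**Step 0.** Obtain $S'$ from Algorithm 2. If $R(S')=0$, return $S'$.

**Step 1.** Set $\eta=\epsilon/3000$, $\tau=4(1+\ln(1/\eta))$, $r_0=\eta R(S')/(6nW)$ and $r_s=(1+\epsilon)^sr_0$. Let $t$ be least with $r_t\ge R(S')$. Guess the targets of Lemma 1, and form their quotas.

**Step 2.** For each $s$, make every client of $\mathcal C_s$ a group of radius $r_s$. Let $E=\mathcal F$, $a_i=f_i/B+1/m$ and $A=2$.

Given an admissible $y$, call a group *heavy* if $y(N(v))\ge1/50$, and *light* otherwise. Let $D_s$ be the positive part of $b_s$ minus the number of heavy groups of quota $s$. Let $\deg_s(i)$ be the number of its light groups hit by $i$. A $y$-plan is a usage vector $u\in[0,1]^{\mathcal F}$ with

$$f\cdot u\le B,\qquad\sum_i\min\{D_s,\deg_s(i)\}\,u_i\ge D_s\quad\text{for all }s. \tag{4}$$

Apply Lemma 6 to obtain $y$ and the average usage $\bar u$.

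**Step 3.** Let $S''$ contain Pack of all heavy groups, and also each $i$ independently with probability $\min\{1,\tau\bar u_i\}$.

**Step 4.** Among the guesses with $f(S'')\le4(200+\tau)B$, return the set $S'\cup S''$ of least service cost.

### 4.2 Analysis of Algorithm 3

**Lemma 11** *For the correct targets, Steps 2 and 3 take polynomial time, and $\mathbb Ef(S'')\le(200+\tau)B$. The set $S''$ meets each quota with dilation 3 with probability at least $1-\eta$.*

*Proof* For every $y$, the set $S^*$ hits at least $D_s$ light groups of quota $s$, so its indicator vector satisfies (4). Minimizing $\psi\cdot u$ subject to (4) is therefore an oracle for $Z=S^*$. The average $\bar u$ satisfies (4) and $\bar u\le25y$.

We have $f\cdot y\le4B$, and each $N(v)$ has diameter at most $2r_v$. By Lemma 4, Pack costs at most $200B$ and is within $3r_v$ of the client of each heavy group $v$. The random part costs at most $\tau B$ in expectation.

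Suppose $D_s>0$. Let $V$ be the light groups of quota $s$, and take $V_0=\emptyset$ and $\gamma=D=D_s$. Each $v\in V$ has $\bar u(N(v))\le1/2$. For $U\subseteq V$ with $|U|<D$, (4) gives

$$\sum_i\bar u_i\,\mathrm{gain}(i,U)\ge D-\sum_{v\in U}\bar u(N(v))\ge D/2.$$

Lemma 5 bounds the failure probability by $\exp(1-\tau/4)=\eta$. □

**Theorem 2** *Fix $0<\epsilon\le1$, and suppose some $S^*$ has $f(S^*)\le B$ and $g(S^*)\le G$. In time polynomial in the input length and $W$, we can find, with probability at least $1/2$, a set $S$ with*

$$f(S)\le O(\log(2/\epsilon))\,B\qquad\text{and}\qquad g(S)\le(3+\epsilon)\,G.$$

*Proof* Since $t=O(\epsilon^{-1}\log(2nW/\epsilon))$, the number of guesses is polynomial for fixed $\epsilon$. Condition on the success of Step 0, and consider the correct targets. Let $S=S'\cup S''$. The integrand of (1) for $S$ is at most the integrand for $S'$.

The interval $[0,3r_1)$ contributes at most $\eta\,g(S')\le\epsilon G$, by Lemma 2. The integrand is zero beyond $3r_{t+1}$.

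If $S''$ meets quota $s$ with dilation 3, then $[3r_s,3r_{s+1})$ contributes at most $3\epsilon r_s\Lambda(h_s)$. By Lemma 1, these terms sum to at most $3(1+\epsilon)^2G$. On the other intervals we use the integrand for $S'$. By Lemma 11, their total contribution has expectation at most $\eta\,g(S')\le\epsilon G$.

With probability at least $1/2$, this last contribution is at most $4\epsilon G$ and $f(S'')\le4(200+\tau)B$. Then $g(S)\le(3+14\epsilon)G$ and $f(S)\le(3800+4\tau)B$. Now replace $\epsilon$ by $\epsilon/14$. Both bounds can be checked, so a constant number of repetitions gives the stated probability. □

With unit opening costs, Theorem 2 applies to ordered $k$-median with arbitrary nonnegative weights and polynomial $W$. It opens $O(k\log(2/\epsilon))$ facilities and has service cost at most $3+\epsilon$ times the optimum for $k$ facilities.

## 5 Lower bounds

Each of the three features of Theorem 2 is needed. Part (a) below is the usual reduction for the $k$-supplier problem (cf. [17]).

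**Theorem 3** *Let $\rho\ge1$ and $\epsilon>0$ be constants. Parts (a) and (b) assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and part (c) assumes the randomized Exponential Time Hypothesis.*

*(a) No polynomial-time algorithm guarantees $f(S)\le\rho B$ and $g(S)\le(3-\epsilon)G$ for feasible budgets, even if $W=1$.*

*(b) With $W$ unrestricted, the OFLPWP has no polynomial-time $\rho$-approximation algorithm.*

*(c) No algorithm running in time polynomial in the input length and $W$ guarantees $f(S)\le B$ and $g(S)\le\rho G$ for feasible budgets, even with unit opening costs and infinite penalties.*

*Proof* In each reduction, the sets of a set system become facilities of unit cost. Recall that set cover is NP-hard to approximate within any constant [14].

(a) Make each element a client with infinite penalty. Put it at distance 1 from the sets containing it and at distance 3 from the other sets. Any two clients, and any two facilities, are at distance 2. Take $\lambda=(0,\dots,0,1)$ and $G=1$. Covers have $g(S)=1$, and all other sets have $g(S)\ge3$. Trying all $B$ would give a $\rho$-approximation for set cover.

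(b) Let the elements be $1,\dots,t$, each in some set, and let $K=\lceil\rho\rceil t(m+1)+1$. Place the facilities at mutual distance $K^{2t+2}$. For each element $s$ of set $i$, attach to $i$ a client with an edge of length $K^{2s}$ and penalty $K^{2s+1}$.

In every solution, the clients of element $s$ occupy the same block of ranks. Give the first rank of this block the weight $K^{-2s}/t$, and give all other ranks weight zero. A cover $S$ has total cost $|S|+1$, while any other set costs at least $K/t>\rho(m+1)$. A $\rho$-approximation would thus give a $2\rho$-approximation for set cover.

(c) By [18] and the standard linear reduction from 3-SAT, exact cover with $\nu$ elements and $m=O(\nu)$ sets has no $2^{o(\nu)}$-time algorithm. Guess the number $k$ of sets in an exact cover.

Split the elements into $q=\lceil\sqrt\nu\rceil$ blocks of size at most $q$, and let $H=(m+1)^q$. Read the incidence vector of a set on a block as a number in base $m+1$. There are no carries, so exact coverage of the block is one linear equation in these numbers. For $|S|=k$, the equation amounts to two covering inequalities, one on the numbers and one on their complements to $H$. So $S$ is an exact cover if and only if it satisfies $2q$ inequalities

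$$\sum_{i\in S}e_{is}\ge\theta_s\quad(s=1,\dots,2q),\qquad\text{where }0\le e_{is}\le H,\quad 0\le\theta_s\le kH.$$

Let $K=2q\lceil\rho\rceil+1$, and place the facilities at mutual distance $K^{2q+1}$. Attach $(2q+1)H$ clients to facility $i$ by edges of lengths in $\{K,\dots,K^{2q+1}\}$, so that exactly $sH+e_{is}$ are within $K^s$ for each $s\le2q$. These counts are nondecreasing in $s$, so this is possible. Starting from zero weights, add $K^{-s}$ to the weight of rank $ksH+\theta_s$.

A set of $k$ facilities has $g(S)\le2q$ if it satisfies all the inequalities, and $g(S)\ge K>2q\rho$ otherwise. A smaller set can be enlarged to size $k$ without raising $g$. The input length and $W$ are $2^{O(\sqrt\nu\log\nu)}$. Taking $B=k$ and $G=2q$ would therefore solve exact cover in time $2^{o(\nu)}$. □

## 6 Discussions

We have shown that metric facility location with penalties admits a polynomial-time randomized constant-factor approximation under every nonnegative weighting of the ranks, provided $W$ is polynomial. With a constant factor on the opening cost, the threshold for the service cost is exactly 3.

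Three questions remain. First, the best ratio for the combined objective $f+g$ is unknown, and our constant can surely be reduced. Second, Theorem 3(b) uses penalties, so the dependence on $W$ might be removable when there are none. Third, taking $L_s=\lceil\log_24t\rceil$ in Lemma 10 meets all $t$ quotas simultaneously with probability at least $3/4$, in $2^{O(t\log^2t)}$ times polynomial time. It would be interesting to know whether $2^{O(t)}$ suffices.

## References

1. Alon, N., Yuster, R., Zwick, U.: Color-coding. J. ACM **42**, 844–856 (1995)
2. Anegg, G., Vargas Koch, L., Zenklusen, R.: Techniques for generalized colorful k-center problems. In: Proceedings of ESA (2022). Numbering as in arXiv:2207.02609
3. Aouad, A., Segev, D.: The ordered k-median problem: surrogate models and approximation algorithms. Math. Program. **177**, 55–83 (2019)
4. Arora, S., Hazan, E., Kale, S.: The multiplicative weights update method: a meta-algorithm and applications. Theory Comput. **8**, 121–164 (2012)
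5. Bajpai, T., Chekuri, C., Kulkarni, P.: Covering a few submodular constraints and applications. arXiv:2507.09879 (2025)
6. Byrka, J., Sornat, K., Spoerhase, J.: Constant-factor approximation for ordered k-median. In: Proceedings of STOC (2018)
7. Carr, R.D., Fleischer, L.K., Leung, V.J., Phillips, C.A.: Strengthening integrality gaps for capacitated network design and covering problems. In: Proceedings of SODA (2000)
8. Carr, R.D., Vempala, S.: Randomized metarounding. Random Struct. Algorithms **20**, 343–352 (2002)
9. Chakrabarty, D., Negahbani, M.: Generalized center problems with outliers. arXiv:1805.02217 (2018)
10. Chakrabarty, D., Swamy, C.: Interpolating between k-median and k-center: approximation algorithms for ordered k-median. In: Proceedings of ICALP (2018)
11. Chakrabarty, D., Swamy, C.: Approximation algorithms for minimum norm and ordered optimization problems. In: Proceedings of STOC (2019)
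12. Charikar, M., Khuller, S., Mount, D.M., Narasimhan, G.: Algorithms for facility location problems with outliers. In: Proceedings of SODA, pp. 642–651 (2001)
13. Deng, S., Zhang, Q.: Ordered k-median with outliers and fault-tolerance. arXiv:2011.04289 (2020)
14. Dinur, I., Steurer, D.: Analytical approach to parallel repetition. In: Proceedings of STOC (2014)
15. Guha, S., Khuller, S.: Greedy strikes back: improved facility location algorithms. J. Algorithms **31**, 228–248 (1999)
16. Hajiaghayi, M., Mahdian, M., Mirrokni, V.: Metric facility location at the approximation threshold. arXiv:2611.35229 (2026)
17. Hochbaum, D.S., Shmoys, D.B.: A unified approach to approximation algorithms for bottleneck problems. J. ACM **33**, 533–550 (1986)
18. Impagliazzo, R., Paturi, R., Zane, F.: Which problems have strongly exponential complexity? J. Comput. Syst. Sci. **63**, 512–530 (2001)
19. Inamdar, T., Varadarajan, K.: On the partition set cover problem. arXiv:1809.06506 (2018)
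20. Jain, K., Mahdian, M., Markakis, E., Saberi, A., Vazirani, V.V.: Greedy facility location algorithms analyzed using dual fitting with factor-revealing LP. J. ACM **50**, 795–824 (2003)
21. Littlestone, N.: Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. Mach. Learn. **2**, 285–318 (1988)
22. Luo, H.: Exact-quota facility location: a transfer framework and three approximation guarantees. arXiv:2611.18262 (2026)
23. Naor, M., Schulman, L.J., Srinivasan, A.: Splitters and near-optimal derandomization. In: Proceedings of FOCS, pp. 182–191 (1995)
24. Nickel, S., Puerto, J.: Location Theory: A Unified Approach. Springer, Berlin (2005)
25. OpenAI: The approximation threshold for metric k-median. Preprint, github.com/openai/math (2026)
26. Plesník, J.: A heuristic for the p-center problem in graphs. Discrete Appl. Math. **17**, 263–268 (1987)
27. Wang, F., Xu, D., Wu, C.: Combinatorial approximation algorithms for the robust facility location problem with penalties. J. Global Optim. **64**, 483–496 (2016)
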